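# Sharp Convergence Conditions for the GLHSS Iteration Methods with a General Positive Semi-definite (2,2) Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Zheng [J. Comput. Math. 32 (2014) 312–331] analysed the generalized local Hermitian and skew-Hermitian splitting (GLHSS) iteration when the (2,2) block $C$ is a multiple of the parameter matrix $Q_2$ and $B^*Q_2^{-1}Q_3$ is Hermitian. We remove both hypotheses for nonsingular systems with a positive definite (1,1) block and a Hermitian positive semi-definite $C$. Their quadratic test then fails. We replace it by a cubic test that is necessary and sufficient for convergence on classes of problems defined by bounds on the blocks. When the scaled (1,1) block has its numerical range in a disc centred on the real axis, the test reduces to one inequality in an explicit parameter range. For discs tangent to the imaginary axis at the origin, this range cannot be enlarged.

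*Key words:* Generalized saddle point problems, Hermitian and skew-Hermitian splitting, inexact Uzawa method, convergence.

## 1. Introduction

We study the iterative solution of

$$\mathcal A\begin{bmatrix}x\\y\end{bmatrix}\equiv\begin{bmatrix}A&B^*\\-B&C\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ has a positive definite Hermitian part, $B\in\mathbb C^{m\times n}$, and $C$ is Hermitian positive semi-definite. Stabilized discretizations of flow problems are a typical source of such systems; see [5].

Building on the splitting of Bai, Golub and Ng [2], Jiang and Cao [11] introduced local Hermitian and skew-Hermitian splitting methods for $C=0$. Zhu [18] added a third parameter matrix $Q_3$, which gives the GLHSS method. Fan and Zheng [9, Theorem 2.1] treated positive definite $C$. They assume that $C=\delta Q_2$, that $B$ has full row rank and that $B^*Q_2^{-1}Q_3$ is Hermitian, and they work with Hermitian dominant $A$. Their conditions involve the eigenvectors of the iteration matrix. The hypothesis $C=\delta Q_2$ excludes every nonzero singular $C$, and it leaves no freedom to adapt $Q_2$ to the Schur complement.

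More is known when $Q_3$ is a multiple of $B$. The choice $Q_3=0$ gives an inexact Uzawa method. For this we refer to Bai and Wang [3] and Notay [15] in the symmetric case, to [6, 7, 10] for nonsymmetric variants, and to Badea [1] for problems of Navier–Stokes type. The choice $Q_3=-B$ gives an instance of the method of Condat [8] and Vũ [17]. For the related Chambolle–Pock method, which uses proximal steps and a scalar extrapolation parameter $\theta$, Banert, Upadhyaya and Giselsson [4] found the tight step size bound $4/(1+2\theta)$ for $\theta>1/2$. Upadhyaya [16] gave a sufficient condition for $0<\theta\le1/2$. To our knowledge, no sharp condition is available when $C$ and $Q_3$ are unrelated matrices.

This paper treats that case. Theorem 2.1 gives a cubic test containing the test of [9], and an explicit sufficient condition when $2Q_2-C$ is positive definite. Theorem 2.2 shows that the cubic test is exact on classes of problems, and evaluates it.

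Here is a special case of Theorem 2.2. Scale the diagonal blocks of the splitting matrix to identities. Suppose that the numerical range of $A$ lies in the disc with diameter $[0,a_2]$, that $\|B\|^2\le\sigma$ and that $\|C\|\le\delta$, where $a_2,\delta\in(0,2)$. Let $Q_3=-KB$ with $K$ Hermitian and with spectrum in $[\theta_1,\theta_2]$. Put

$$\theta=\theta_1-\frac{\big(\delta(\theta_2-\theta_1)-4\big)_+^2}{16\,\delta},\qquad x_+=\max\{x,0\}.$$

If $\theta\ge1/2$, the method converges for all such problems if and only if

$$(1+2\theta_2)\,\sigma<(2-a_2)(2-\delta).$$

If $\theta<1/2$ and $a_2>16\theta_+/(1+2\theta_+)^2$, no positive $\sigma$ is small enough. The loss $\theta_1-\theta$ comes from the interaction of $K$ with $C$, and scalar models do not detect it.

We borrow two ideas. Our compression of the eigenvalue problem is a three-dimensional version of the quadratic numerical range [12]. The use of a multiplier on the unit circle comes from absolute stability theory; see [13].

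Section 2 contains the convergence theory. Section 3 turns it into matrix inequalities for particular algorithms, and Section 4 gives a norm bound for the preconditioned system. Section 5 presents a counterexample to the quadratic test, and Section 6 concludes.

## 2. The GLHSS Iteration Methods

Write $A=H+S$ with $H$ Hermitian and $S$ skew-Hermitian, and let $\succ,\succeq$ denote the order of Hermitian matrices. Throughout we assume

$$H\succ0,\quad C\succeq0,\quad \operatorname{null}(C)\cap\operatorname{null}(B^*)=\{0\},\quad P:=Q_1+H\succ0,\quad Q_2\succ0.\tag{2.1}$$

We do not require $Q_1\succeq0$, $m\le n$, or full rank of $B$. The matrix $Q_3\in\mathbb C^{m\times n}$ is arbitrary. The splitting of [9, 18] is

$$\mathcal A=M-N,\qquad M=\begin{bmatrix}P&0\\Q_3-B&Q_2\end{bmatrix}.$$

**Algorithm 2.1** (GLHSS iteration [9, 18]). From any $x_0,y_0$, compute for $j=0,1,\dots$

$$\begin{aligned}x_{j+1}&=x_j+P^{-1}(f-Ax_j-B^*y_j),\\ y_{j+1}&=y_j+Q_2^{-1}\big((B-Q_3)x_{j+1}+Q_3x_j-Cy_j+g\big).\end{aligned}$$

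Convergence means $\rho(T)<1$, where $T=M^{-1}N$. We always write $\mu=\lambda-1$. The eigenvalues of $T$ are the points at which

$$F(\lambda)=M(\lambda I-T)=\begin{bmatrix}\mu P+A&B^*\\ \mu Q_3-\lambda B&\mu Q_2+C\end{bmatrix}$$

is singular. For a vector $u$ with $u^*Pu=1$, set

$$\alpha=u^*Hu,\qquad i\beta=u^*Su,\qquad \gamma=u^*Q_1u=1-\alpha,\qquad a=\alpha+i\beta,$$

$$\eta=u^*B^*Q_2^{-1}Bu,\qquad \tau=u^*B^*Q_2^{-1}Q_3u,\qquad \hat\eta=u^*B^*(2Q_2-C)^{-1}Bu.$$

The last quantity is used only when $2Q_2\succ C$.

Multiplying $\mathcal A$ and $M$ on both sides by $\operatorname{diag}(P,Q_2)^{-1/2}$ preserves the spectrum of $T$, these quantities, and all hypotheses below. We therefore take $P=I$ and $Q_2=I$ in proofs whenever convenient.

**Lemma 2.1.** *The matrix $\mathcal A$ is nonsingular, and $1$ is not an eigenvalue of $T$.*

*Proof.* If $\mathcal Az=0$ with $z=(u;v)$, then $0=\operatorname{Re}z^*\mathcal Az=u^*Hu+v^*Cv$. Thus $u=0$ and $Cv=0$. The first block row gives $B^*v=0$, so $v=0$. Finally, $F(1)=\mathcal A$. □

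For the next lemma we may assume $m\ge2$. If $m=1$, replace $C$ by $C\oplus C$ and append zero rows to $B$ and $Q_3$. This only adds a decoupled diagonal entry to $F$.

**Lemma 2.2.** *Let $P=I$, $Q_2=I$ and $z=(\varsigma u;v)$, where $\|u\|=1$ and $\varsigma\in\mathbb C$. There is $Y\in\mathbb C^{m\times2}$ with orthonormal columns such that $W=\operatorname{diag}(u,Y)$ satisfies $WW^*z=z$ and*

$$W^*F(\lambda)W=\begin{bmatrix}\mu+a&\sqrt\eta&0\\ \mu\nu_1-\lambda\sqrt\eta&\mu+c_1&e\\ \mu\nu_2&e&\mu+c_2\end{bmatrix},\qquad e\ge0.\tag{2.2}$$

*With $\zeta=\sqrt\eta\,\nu_2$, the determinant of this matrix is*

$$p(\lambda)=(\mu+c_2)\big[(\mu+a)(\mu+c_1)+\eta\lambda-\tau\mu\big]+e\zeta\mu-e^2(\mu+a).\tag{2.3}$$

*Proof.* Choose $Y$ so that $Bu$ is $\sqrt\eta$ times its first column and $v$ lies in its range. Adjust the phase of the second column so that $Y^*CY=\begin{bmatrix}c_1&e\\e&c_2\end{bmatrix}$ with $e\ge0$. Put $(\nu_1,\nu_2)^T=Y^*Q_3u$. Then (2.2) holds and $\tau=\sqrt\eta\,\nu_1$. Expansion along the first row gives (2.3). □

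To obtain explicit conditions, let $t\le0$, $r\ge0$, $0<\delta<2$ and $0<k\le1$. Define

$$\chi(\lambda)=\frac{1-k}2+\frac{1+k}{2\lambda},\qquad \ell_k(X)=-tX-\frac k2+\Big(\frac1\delta+\frac k2\Big)(1-X)_+,$$

$$h_k=\max_{0\le\xi\le2/(2-\delta)}\{r\xi-\ell_k(\xi^2)\}.$$

The function $\ell_k$ is convex. For any real $t$ we also define

$$\theta=-t-r-\frac{(\delta r-2)_+^2}{4\delta}=\min_{0<\xi\le1}\Big\{-t-\frac r\xi+\frac{\xi^{-2}-1}\delta\Big\}.\tag{2.4}$$

The expression in braces is a quadratic in $1/\xi$. Its minimum is attained at $\xi=1$ if $\delta r\le2$, and at $\xi=2/(\delta r)$ otherwise.

**Lemma 2.3.** *We have $h_k\le k/2+2r/(2-\delta)$. If $k\le2\theta$, then $h_k\le0$.*

*Proof.* The first bound follows from $\ell_k\ge-k/2$. For $0\le\xi\le1$, (2.4) gives

$$\ell_k(\xi^2)-r\xi=-(t+k/2)\xi^2-r\xi+(1-\xi^2)/\delta\ge(\theta-k/2)\xi^2.$$

For $\xi\ge1$ we have $\ell_k(\xi^2)-r\xi\ge(-t-r-k/2)\xi^2\ge(\theta-k/2)\xi^2$. □

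**Lemma 2.4.** *Let $\lambda=\exp(i\varphi)$, $s=\sin^2(\varphi/2)$, $0\le c\le\delta$ and $\mu+c\ne0$. Then $X=|\mu/(\mu+c)|^2$ is at most $4/(2-\delta)^2$, and*

$$\operatorname{Re}\Big[\chi(\lambda)\frac{\lambda-t\mu}{\mu+c}\Big]\ge-ks\,\frac{1-2t}{2-c}+(1-s)\,\ell_k(X).$$

*Proof.* Put $b=1-2t\ge1$, $d=2-c$ and

$$D=|\mu+c|^2=(1-s)c^2+sd^2=c^2+4s(1-c).$$

Then $X=4s/D\le4/d^2$ and $1-X=c(c-4s)/D$. Moreover,

$$\chi=1-s-ks-\tfrac i2(1+k)\sin\varphi,\qquad(\lambda-t\mu)(\bar\mu+c)=(1-s)c+sbd+\tfrac i2(bc-d)\sin\varphi.$$

The real part of the product of these two numbers is

$$\begin{aligned}&(1-s-ks)\big((1-s)c+sbd\big)+(1+k)s(1-s)(bc-d)\\&\qquad=-ks\frac bdD+(1-s)\Big[c-4ts+2ks\Big(\frac{bc}d-1\Big)\Big].\end{aligned}$$

After division by $D$, it remains to prove

$$\frac cD+\frac k2(1-X)+\frac{kbc}{2d}X\ge\Big(\frac1\delta+\frac k2\Big)(1-X)_+ .$$

If $X\le1$, this follows from $1-X\le c\delta/D$. If $X>1$, the right side vanishes. Since $b/d\ge1/2$, the left side is then

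$$\frac cD\Big[1+\frac k2(c-4s)+\frac{2ksb}d\Big]\ge\frac cD(1-ks)\ge0.\qquad\square$$

Our first theorem concerns an individual problem.

**Theorem 2.1.** *Assume (2.1).*

1. *Each eigenvalue of $T$ is a root of the cubic (2.3) attached to its eigenvector. Hence the GLHSS method converges if all roots of these cubics, other than $1$, lie in the open unit disc.*

2. *Let $C\preceq\delta Q_2$ with $0<\delta<2$. Suppose that for each $u$ with $u^*Pu=1$ there are $t\le0$, $r\ge0$ and $k\in(0,1]$ with the following properties. Either $Bu=0$ or $\|Q_2^{-1/2}(Q_3-tB)u\|\le r\sqrt\eta$, and the numbers*
$$U=\alpha-h_k\eta,\qquad V=\alpha+2\gamma-(1-2t)\hat\eta-\frac{2r\eta}{k(2-\delta)}$$
*satisfy*
$$U>0,\qquad(1+k)^2\beta^2<4kUV.\tag{2.5}$$
*Then the GLHSS method converges.*

*Proof.* If $F(\lambda)z=0$ with $z\ne0$, then $W^*z$ is a nonzero null vector of (2.2). Together with Lemma 2.1, this proves part 1.

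For part 2, take $P=I$ and $Q_2=I$. Suppose that $\lambda_0$ is an eigenvalue with $|\lambda_0|\ge1$. Since $\lambda_0\ne1$ and the spectrum of $I-C$ lies in $(-1,1]$, the matrix $(\lambda_0-1)I+C$ is nonsingular. The first block $u$ of the eigenvector is therefore nonzero, and we normalize it. Put $w=Bu$ and $w'=(Q_3-tB)u$. Eliminating the second block shows that $\lambda_0$ is a zero of

$$\psi(\lambda)=\mu+a+w^*(\mu I+C)^{-1}\big((\lambda-t\mu)w-\mu w'\big).\tag{2.6}$$

We keep $u$ fixed and show that $\psi$ has no such zero.

Let $\lambda=\exp(i\varphi)$ with $\mu I+C$ nonsingular, and let $s=\sin^2(\varphi/2)$. Direct calculation gives

$$\operatorname{Re}[\chi(\mu+a)]=(1-s)\alpha+ks(\alpha+2\gamma)+\tfrac12(1+k)\beta\sin\varphi.$$

Suppose $\eta>0$. Let $\omega_j$ be the squared moduli of the coordinates of $w/\sqrt\eta$ in an orthonormal eigenbasis of $C$, with eigenvalues $c^{(j)}$. Put

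$$\xi^2=\sum_j\omega_j\Big|\frac{\mu}{\mu+c^{(j)}}\Big|^2\le\frac4{(2-\delta)^2}.$$

Since $\hat\eta=\eta\sum_j\omega_j/(2-c^{(j)})$, Lemma 2.4 and Jensen's inequality give

$$\operatorname{Re}\big[\chi\,(\lambda-t\mu)\,w^*(\mu I+C)^{-1}w\big]\ge-ks(1-2t)\hat\eta+(1-s)\eta\,\ell_k(\xi^2).$$

Since $|\chi|\le1$, the Cauchy–Schwarz inequality gives

$$|\chi\mu\,w^*(\mu I+C)^{-1}w'|\le r\eta\xi\le(1-s)r\eta\xi+\frac{2sr\eta}{2-\delta}.$$

Combining these estimates and using (2.5), we obtain

$$\operatorname{Re}(\chi\psi)\ge(1-s)U+ksV-(1+k)|\beta|\sqrt{s(1-s)}>0.\tag{2.7}$$

This also holds if $\eta=0$, because the last term of (2.6) is then absent.

Assume first that $C\succ0$. Then $\psi$ has no finite pole in $|\lambda|\ge1$, and (2.7) holds on the whole unit circle. There both $\chi\psi$ and $\lambda\chi$ have positive real part, so $\psi/\lambda$ has winding number zero. Moreover, $\psi/\lambda\to1$ at infinity. By the argument principle, $\psi$ has no zero in $|\lambda|\ge1$.

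If $C$ is singular, replace it in (2.6) by $(1-\varepsilon)C+\varepsilon\delta I$. For small $\varepsilon>0$, (2.5) persists, so the perturbed function has no zero in $|\lambda|>1$. By Hurwitz's theorem, neither has $\psi$. Zeros $\lambda\ne1$ on the circle are excluded by (2.7). In both cases we contradict $\psi(\lambda_0)=0$. □

**Remark 2.1.** If $C=cQ_2$, then $e=0$, $c_1=c_2=c$ and $p=(\mu+c)q$, where

$$q(\lambda)=(\mu+a)(\mu+c)+\eta\lambda-\tau\mu.\tag{2.8}$$

This is the quadratic (2.12) of [9]. Thus part 1 contains the root test behind both parts of [9, Theorem 2.1], whose inequalities we read as strict. The cubic can be checked by the same means. By the Schur–Cohn rule [14], all roots of $\lambda^3+p_2\lambda^2+p_1\lambda+p_0$ lie in the open unit disc if and only if $|p_0|<1$ and both roots of $(1-|p_0|^2)\lambda^2+(p_2-p_0\bar p_1)\lambda+p_1-p_0\bar p_2$ do.

We now turn to necessity. Let $\Omega$ be a nonempty bounded subset of the open right half-plane. Let $\sigma,\delta>0$, $0\le\delta_0\le\delta$, $t\in\mathbb R$ and $r\ge0$. Denote by $\mathcal C$ the class of all problems and parameter matrices, of all sizes, that satisfy (2.1) and

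$$\begin{gathered}u^*Au\in\Omega\ \text{ whenever }u^*Pu=1,\qquad B^*Q_2^{-1}B\preceq\sigma P,\qquad\delta_0Q_2\preceq C\preceq\delta Q_2,\\(Q_3-tB)^*Q_2^{-1}(Q_3-tB)\preceq r^2B^*Q_2^{-1}B.\end{gathered}\tag{2.9}$$

Every $Q_3$ allowed in [9] is covered. Indeed, let $Q_2=I$, let $B$ have full row rank, and let $B^*Q_3=Q_3^*B$. Then $Q_3=-KB$ with $K=-(BB^*)^{-1}BQ_3^*$, and $K$ is Hermitian because $B^*KB$ is. If its spectrum lies in $[\theta_1,\theta_2]$, take

$$t=-(\theta_1+\theta_2)/2,\qquad r=(\theta_2-\theta_1)/2.\tag{2.10}$$

Call the cubic (2.3) *admissible* if

$$a\in\Omega,\quad0\le\eta\le\sigma,\quad\delta_0I\preceq\begin{bmatrix}c_1&e\\e&c_2\end{bmatrix}\preceq\delta I,\quad|\tau-t\eta|^2+|\zeta|^2\le r^2\eta^2.$$

For $0\le a_1<a_2<2$, let

$$\mathbb D(a_1,a_2)=\{\alpha+i\beta\ne0:\ \beta^2\le(\alpha-a_1)(a_2-\alpha)\}.$$

**Theorem 2.2.** *Let $\mathcal C$ be defined by (2.9) and $\theta$ by (2.4).*

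1. *The GLHSS method converges on all of $\mathcal C$ if and only if every root $\lambda\ne1$ of every admissible cubic satisfies $|\lambda|<1$.*

2. *Let $\Omega=\mathbb D(a_1,a_2)$ and $\delta<2$. Suppose that $\theta\ge1/2$, or that $t\le0$ and $a_1+a_2\ge2$. Then the method converges on all of $\mathcal C$ if and only if*
$$(1-2t+2r)\,\sigma<(2-a_2)(2-\delta).\tag{2.11}$$

3. *Let $\Omega=\mathbb D(0,a_2)$, $\delta_0=0$, $\delta<2$ and $\theta<1/2$. Put $a_*=16\theta_+/(1+2\theta_+)^2<2$.*

   (a) *If $a_2<a_*$, the method converges on all of $\mathcal C$ provided that*
   $$(1-2t+r/\theta)\,\sigma<2(1-a_2/a_*)(2-\delta).$$

   (b) *If $a_2>a_*$, then for every $\sigma>0$ some member of $\mathcal C$ has $\rho(T)>1$. It can be chosen with $m=n=2$, $B$ nonsingular, $Q_1\succ0$, $C\succ0$ and $B^*Q_2^{-1}Q_3$ Hermitian.*

*Proof. Part 1.* By (2.9), the cubics that Lemma 2.2 produces from members of $\mathcal C$ are admissible. This gives sufficiency.

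Conversely, let $\lambda\ne1$ be a root of an admissible cubic. Take $n=1$, $m=2$, $P=1$, $Q_2=I$ and

$$A=a,\qquad B=\begin{bmatrix}\sqrt\eta\\0\end{bmatrix},\qquad C=\begin{bmatrix}c_1&e\\e&c_2\end{bmatrix},\qquad Q_3=\frac1{\sqrt\eta}\begin{bmatrix}\tau\\\zeta\end{bmatrix},\tag{2.12}$$

with $Q_3=0$ if $\eta=0$. These matrices satisfy (2.9), and $\det F=p$. Let $Z=\operatorname{null}(C)\cap\operatorname{null}(B^*)$.

- If $Z=\{0\}$, then (2.12) belongs to $\mathcal C$.
- If $\dim Z=1$, use an orthonormal basis whose last vector spans $Z$. The last column of $F$ becomes $(0,0,\mu)^T$. Deleting the last row and column leaves a member of $\mathcal C$ with determinant $p/\mu$.
- If $\dim Z=2$, then $\lambda=1-a$. Take the scalar member $A=a$, $B=Q_3=0$, $C=\delta$.

In each case $\lambda$ is an eigenvalue of $T$ for a member of $\mathcal C$.

*Part 2.* Under either hypothesis $t\le0$. Put $h=(1-2t+2r)/(2-\delta)$, so that (2.11) reads $h\sigma<2-a_2$. We apply Theorem 2.1(2) with $k=1$. Since $\alpha+2\gamma=2-\alpha$ and $\hat\eta\le\eta/(2-\delta)$,

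$$V\ge2-\alpha-h\sigma>a_2-\alpha\ge0.$$

If $\theta\ge1/2$, Lemma 2.3 gives $U\ge\alpha$. If $a_1+a_2\ge2$, it gives $h_1\eta\le h\sigma<a_1$. In both cases $U>0$ and $U\ge\alpha-a_1$. Hence $UV>(\alpha-a_1)(a_2-\alpha)\ge\beta^2$, which is (2.5).

If (2.11) fails, take $m=n=1$, $P=Q_2=1$, $A=a_2$, $C=\delta$, $B=\sqrt\sigma$ and $Q_3=(t-r)B$. Then $\det F$ is a real monic quadratic, and

$$\det F(-1)=(2-a_2)(2-\delta)-(1-2t+2r)\sigma\le0.$$

So $T$ has an eigenvalue in $(-\infty,-1]$.

*Part 3(a).* Here $\theta>0$, and so $t<0$. Take $k=2\theta$. Then $U\ge\alpha$ by Lemma 2.3, and $4k/(1+k)^2=a_*/2<1$. The hypothesis gives $V>2a_2/a_*-\alpha>0$. Therefore

$$\frac{4kUV}{(1+k)^2}>\alpha\Big(a_2-\frac{a_*}2\alpha\Big)\ge\alpha(a_2-\alpha)\ge\beta^2.$$

*Part 3(b).* Let $\xi\in(0,1]$ attain the minimum in (2.4), and put $\xi'=\sqrt{1-\xi^2}$. Take $n=1$, $P=1$, $Q_2=I_2$ and

$$C=\begin{bmatrix}0&0\\0&\delta\end{bmatrix},\quad B=\sqrt\eta\begin{bmatrix}\xi\\\xi'\end{bmatrix},\quad J=\begin{bmatrix}\xi&\xi'\\\xi'&-\xi\end{bmatrix},\quad Q_3=(tI+rJ)B.$$

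The matrix $J$ is Hermitian and unitary, and $JB=(\sqrt\eta,0)^T$. With $A=a$, the function (2.6) equals $\mu+a+\eta G(\lambda)$, where

$$G(\lambda)=\xi^2\,\frac{\lambda-t\mu}\mu-r\xi+(1-\xi^2)\frac{\lambda-t\mu}{\mu+\delta}.$$

Since $n=1$, its zeros are eigenvalues of $T$.

Fix $\varepsilon\in(0,1)$. For small $\varphi>0$, set

$$\lambda=(1+\varphi^4)\exp(i\varphi),\qquad\eta=\varepsilon\varphi^2/\xi^2,\qquad a=-\mu-\eta G(\lambda).$$

Then $\lambda$ is an eigenvalue, $|\lambda|>1$, and $\eta\le\sigma$. We must check that $a\in\Omega$, that is, $0<|a|^2\le a_2\operatorname{Re}a$.

The choice of $\xi$ gives $G/\lambda=\xi^2(1/\mu+\theta)+O(\varphi)$. Also $1/\mu=-i/\varphi-1/2+O(\varphi)$. Hence

$$1-a=\lambda\big[1-i\varepsilon\varphi+\varepsilon(\theta-\tfrac12)\varphi^2+O(\varphi^3)\big].$$

It follows that

$$|a|^2=(1-\varepsilon)^2\varphi^2+O(\varphi^3),\qquad1-|1-a|^2=\varepsilon(1-2\theta-\varepsilon)\varphi^2+O(\varphi^3).$$

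Adding these gives $2\operatorname{Re}a=(1-\varepsilon(1+2\theta))\varphi^2+O(\varphi^3)$. If $\varepsilon(1+2\theta)<1$, then $\operatorname{Re}a>0$ for small $\varphi$, and

$$\frac{|a|^2}{\operatorname{Re}a}\longrightarrow\frac{2(1-\varepsilon)^2}{1-\varepsilon(1+2\theta)}\qquad(\varphi\to0).$$

For $0<\theta<1/2$, the choice $\varepsilon=(1-2\theta)/(1+2\theta)$ makes this limit equal to $a_*<a_2$. For $\theta\le0$ the limit is at most $2(1-\varepsilon)$, which is below $a_2$ when $\varepsilon$ is close to $1$. Thus $a\in\Omega$ for small $\varphi$, and $Q_1=1-\operatorname{Re}a>0$.

Finally, fix such a $\varphi$ and take $P=I_2$, $A=aI_2$. Append the column $\varepsilon'(-\xi',\xi)^T$ to $B$, replace $C$ by $\operatorname{diag}(\varepsilon',\delta)$, and keep $Q_3=(tI+rJ)B$. For $\varepsilon'=0$, $\lambda$ is still an eigenvalue. For small $\varepsilon'>0$ we obtain a member of $\mathcal C$ with the stated properties, and $\rho(T)>1$ by continuity. □

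**Remark 2.2.** Let $a_1=\delta_0=0$ and $\delta<2$. Parts 2 and 3(b) show that (2.11) is the exact criterion for all $a_2\in(0,2)$ and all $\sigma>0$ if and only if $\theta\ge1/2$.

**Remark 2.3.** If $Q_1\succeq0$ and $|u^*Su|\le\kappa\,u^*Hu$ for all $u$, with $\kappa<1$, one may take $\Omega=\mathbb D(0,1+\kappa^2)$. If $\|P^{-1/2}(Q_1-S)P^{-1/2}\|\le\varrho$ with $0<\varrho<1$, one may take $\Omega=\mathbb D(1-\varrho,1+\varrho)$. In the latter case part 2 applies for every $t\le0$ and $r\ge0$. Necessity always refers to the whole class $\mathcal C$. The extremal problem in part 2 has $Q_1\succeq0$ exactly when $a_2\le1$.

## 3. Several Algorithms

We consider the three choices of $Q_3$ in [9], now with $Q_2$ unrelated to $C$.

**Cases I and II:** $Q_3=tB$, including $t=0$. The second step of Algorithm 2.1 reads

$$y_{j+1}=y_j+Q_2^{-1}\big((1-t)Bx_{j+1}+tBx_j-Cy_j+g\big).$$

**Corollary 3.1.** *Assume (2.1), and let $Q_3=tB$ with $t\le0$. The method converges if $2Q_2\succ C$ and the matrix $R=(1-2t)B^*(2Q_2-C)^{-1}B$ satisfies one of the following conditions.*

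(a) *For some $\kappa\ge0$, $|u^*Su|\le\kappa\,u^*Hu$ for all $u$, and*
$$2Q_1+(1-\kappa^2)H\succ R+\tfrac12\kappa^2B^*Q_2^{-1}B.$$

(b) *$t\le-1/2$ and $2Q_1+H-S^*H^{-1}S\succ R$.*

*If $S=0$, the conditions $2Q_2\succ C$ and $2Q_1+H\succ R$ are also necessary for the individual problem.*

*Proof.* Use Theorem 2.1(2) with $r=0$. For (a), take $k=\alpha/(\alpha+\eta)$. Then $U\ge\alpha-k\eta/2>0$, so

$$\frac{4kU}{(1+k)^2}\ge\frac{\alpha^2}{\alpha+\eta/2}.$$

The hypothesis gives $V>\kappa^2(\alpha+\eta/2)$, and (2.5) follows. For (b), take $k=1$. Then $U\ge\alpha$ and $\beta^2\le\alpha\,u^*S^*H^{-1}Su<UV$.

Now let $S=0$ and $\rho(T)<1$. For real $\lambda\le-1$ we have $\vartheta=t\mu-\lambda>0$, and $F(\lambda)$ is similar to the Hermitian matrix

$$\begin{bmatrix}\mu P+H&\sqrt\vartheta\,B^*\\\sqrt\vartheta\,B&\mu Q_2+C\end{bmatrix}.$$

This matrix is negative definite as $\lambda\to-\infty$ and is nonsingular for all $\lambda\le-1$. It is therefore negative definite at $\lambda=-1$. Taking a Schur complement gives the two conditions. □

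**Case III and general weights:** $Q_3=-Q_2^{1/2}KQ_2^{-1/2}B$ with $K$ Hermitian. Case III of [9] is obtained when $K$ is a multiple of $Q_2$. The next result places no restriction on the size of $S$.

**Corollary 3.2.** *Assume (2.1), $Q_1\succeq S^*H^{-1}S$, and $C\preceq\delta Q_2$ with $0<\delta<2$. Let $\theta_1I\preceq K\preceq\theta_2I$, where $\theta_1\ge1/2$ and $\delta(\theta_2-\theta_1)\le4$. Then the method converges if*

$$B^*Q_2^{-1}B\prec\frac{2-\delta}{1+2\theta_2}\,(Q_1+H),$$

*and this constant cannot be increased.*

*Proof.* We have $\beta^2\le\alpha\gamma=\alpha(1-\alpha)$, so we may take $\Omega=\mathbb D(0,1)$. With (2.10), $\theta=\theta_1\ge1/2$ and $1-2t+2r=1+2\theta_2$. Apply Theorem 2.2(2). Its extremal problem has $S=Q_1=0$ and $K=\theta_2$, and so satisfies the present hypotheses. □

## 4. Preconditioner for Krylov Subspace Methods

The preconditioned matrix $M^{-1}\mathcal A=I-T$ is in general not normal. Nevertheless, the cubics control its behaviour in norm, uniformly in $m$ and $n$. Let $\|\cdot\|_*$ be the norm induced by $\operatorname{diag}(P,Q_2)$.

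**Theorem 4.1.** *Let $\delta_0>0$, and let $\rho_*$ be the supremum of the moduli of the roots of admissible cubics. Then $\sup_{\mathcal C}\rho(T)=\rho_*$. There is a constant $\Gamma$, depending only on the class, such that every member of $\mathcal C$ satisfies*

$$\|T^j\|_*\le\Gamma j^3\rho_*^{\,j}\qquad(j\ge1).$$

*If $\Omega$ is compact and the method converges on all of $\mathcal C$, then $\rho_*<1$.*

*Proof.* Since $\delta_0>0$, every model (2.12) belongs to $\mathcal C$. With Theorem 2.1(1), this gives the first assertion. The last assertion follows from compactness of the admissible data. Also $\rho_*>0$, because $p(1)=a(c_1c_2-e^2)+\eta c_2$ varies with $\eta$.

Take $P=I$, $Q_2=I$ and $|\lambda|=\rho_*(1+1/j)$. For any $z$, Lemma 2.2 gives

$$(W^*FW)\,W^*z=W^*Fz,\qquad\|W^*z\|=\|z\|.$$

The entries of (2.2) are bounded in terms of the class alone, and $|p(\lambda)|\ge(\rho_*/j)^3$. Cramer's rule therefore gives $\|z\|\le\Gamma_1j^3\|F(\lambda)z\|$, with $\Gamma_1$ depending only on the class. Furthermore, $(\lambda I-T)^{-1}=F(\lambda)^{-1}M$ and $\|M\|\le1+(|1-t|+r)\sqrt\sigma$. Cauchy's formula for $T^j$ on this circle, with $(1+1/j)^{j+1}\le4$, completes the proof. □

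GMRES applied to $I-T$ minimizes the residual over a set of polynomials that includes $(1-z)^j$. In the inner product of $\|\cdot\|_*$, its relative residual after $j$ steps is thus at most $\Gamma j^3\rho_*^{\,j}$. When $\rho_*<1$, one restart length suffices for the whole class.

## 5. A Numerical Example

One might try to remove the hypothesis $C=\delta Q_2$ by applying the quadratic test (2.8) for every $c$ between the extreme eigenvalues of $Q_2^{-1}C$. The following example, computed exactly, shows that this fails. Let

$$A=1,\quad Q_1=199,\quad Q_2=I_2,\quad C=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad B=\sqrt2\begin{bmatrix}1\\1\end{bmatrix},\quad K=\begin{bmatrix}2&-4\\-4&17\end{bmatrix},$$

and $Q_3=-KB$. Here $a=1/200$ and $\eta=1/50$, and $K$ has eigenvalues $1$ and $18$.

Consider any quadratic (2.8) with $a\in\mathbb D(0,1)$, $0\le\eta\le1/50$, $0\le c\le1$ and $\tau=t\eta$, where $-18\le t\le-1$. Since $(1-2t)/50\le37/50<1$, parts 1 and 2 of Theorem 2.2 with $r=0$ show that all its roots other than $1$ lie in the open unit disc.

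However, the characteristic polynomial of $T$ is

$$p(\lambda)=\Big(\mu+\frac1{200}\Big)\mu\lambda+\frac{\lambda+13\mu^2}{100}=\lambda^3-1.865\lambda^2+0.745\lambda+0.13.$$

We have $p(-0.13)=-0.0005655<0<p(0)$, so one root lies in $(-0.13,0)$. The product of all three roots is $-0.13$. The product of the other two therefore exceeds $1$, and $\rho(T)>1$.

Now take $A=(1+i\varepsilon)I_2$, $Q_1=199I_2$ and $C=\operatorname{diag}(\varepsilon,1)$. Append the column $\varepsilon(1,-1)^T$ to $B$, and keep $Q_3=-KB$. For small $\varepsilon>0$, the same quadratics apply and the iteration still diverges. This problem meets every structural assumption of [9], including Hermitian dominance, except $C=\delta Q_2$.

## 6. Conclusion

Under (2.1) alone, the eigenvalues of the GLHSS iteration are governed by a cubic, and the resulting test is exact on the classes (2.9). For the disc classes and parameters of Theorem 2.2(2), it is the single inequality (2.11). For discs tangent to the imaginary axis at the origin, with no positive lower bound on $C$, the number $\theta$ determines how large a disc can be tolerated. When $\theta<1/2$, we have not found the largest admissible $\sigma$ in closed form, nor decided the borderline case $a_2=a_*$. Both are characterized here only through the cubic test.
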